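# On the Limits of Score Reuse in Frozen Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Yu bound the cost of a frozen latent space by evaluating the target's own score on the frozen coordinates. Their bound has a stability term proportional to $L_g^2\sum_j\tan^2\theta_j$, where $L_g$ is a Lipschitz constant and the $\theta_j$ are principal angles. Their lower bound has no such term. We determine how far it can be improved. The Lipschitz constant can be removed for every target with a finite second moment. The tangents cannot be removed by any method with a subexponential budget of calls to the target score. For $d$ angles, at least half of them at most $\pi/4$, let $B$ be the overlap matrix of the two subspaces. The optimal excess error per unit of log noise variance is then of order $\min\{d,\|B\|_F\|B^\dagger\|_F-d\}$, and one call attains it. The lower bound is unconditional, and it holds for a score that is exponentially accurate at every point.

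## 1 Introduction

Latent diffusion models learn a score in the coordinates supplied by an encoder [RBL+22], and that encoder is often kept when the data change. Building on the linear model of [CHZW23], Yu and Yu [YY26] measure the resulting error through the principal angles $\theta_j$ between the frozen and target subspaces. Their lower bound grows with $\sum_j\sin^2\theta_j$. Their upper bound uses a *comparator*, which reconstructs a target coordinate by a pseudoinverse and calls the exact target score once. Its analysis adds a stability term proportional to $L_g^2\sum_j\tan^2\theta_j$, which also enters their finite-sample guarantee.

This leaves a question: *how much of the stability term is unavoidable when a frozen score is built from the target score?* A better comparator could call the score many times, at adaptively chosen points and noise levels.

The closest earlier results concern linear inverse problems with a diffusion prior. Gupta et al. [GJP+24] show that posterior sampling is hard if one-way functions exist, using a coordinate projection and a score accurate in $L^2$. They also give a sampler whose cost is exponential in the number of measurements. Bruna and Han [BH24] give guarantees from a denoising oracle when the posterior covariances are small enough relative to the conditioning, and conditional hardness through Ising models. These works do not determine the error that remains in the hard regime.

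A second line of work proves query lower bounds for unconditional sampling. Xun and Price [XP26] hide codebooks behind a score that is accurate only on average. Our oracle has to be accurate everywhere, so we hide codewords through the rate loss of mismatched decoding [MKLS94], repeated across scales by superposition coding [Cov72]. Our upper bound uses the link between relative entropy and mismatched estimation [Ver10], in the form for unequal diffusion matrices studied in [BRS16].

Our contributions are the following.

- **A lower bound for all comparators.** Theorem 2 constructs targets on which any comparator with a subexponential budget has excess error governed by $\Delta=2(\|B\|_F\|B^\dagger\|_F-d)$. In particular, the blow-up of $\tan^2\theta_j$ near $\pi/2$ is real.
- **A matching bound without regularity.** Theorem 3 attains this error with one call. Corollary 4 removes the Lipschitz constant from the stability term of [YY26], and Corollary 5 states the minimax rate.
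- **The budget at which the error disappears.** For angles at most $\pi/4$, Proposition 6 shows that $e^{O(\Delta)}$ calls, up to polynomial factors, remove the excess error. The exponent in Theorem 2 therefore has the right order in this range.

Overall, the identity $\tan^2\theta=\sin^2\theta+\sin^2\theta\tan^2\theta$ separates two effects. The first summand controls the information lost by the encoder. The second controls the cost of using a score built for a different noise geometry.

**Notation.** Vector norms are Euclidean, and $G$ denotes a standard Gaussian vector. The letters $c,c',C$ denote positive absolute constants that may change between lines. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

## 2 Preliminaries

### 2.1 Diffusion Models

**Framework.** The forward process satisfies $X_t\mid X_0\sim\mathcal N(\alpha X_0,hI_D)$, where $\alpha=e^{-t/2}$ and $h=1-e^{-t}$. Its marginal density is $p_t$.

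**Score Matching.** For $0<t_0<T$, the risk of a vector field $s$ is
$$\mathcal L(s)=\frac1{T-t_0}\int_{t_0}^T\mathbb E\|s(X_t,t)-\nabla\log p_t(X_t)\|^2\,dt .$$

### 2.2 Source-target Setting

**Assumption 1.** The target is $X_0=Az+\sigma G$, where $\sigma>0$ and $A\in\mathbb R^{D\times d}$ has orthonormal columns. The latent variable $z\sim\mu$ is independent of $G$ and has a finite second moment. The frozen projector $V\in\mathbb R^{D\times d_1}$ has orthonormal columns, and $B=V^\top A$ has rank $d$.

This assumption holds throughout. After rotating $z$, we have $B^\top B=Q=\operatorname{diag}(q_j)$ with $q_j=\cos^2\theta_j$. Put
$$\tilde h=\alpha^2\sigma^2+h,\qquad u(t)=\tilde h/\alpha^2=\sigma^2+e^t-1,\qquad u_0=u(t_0),\qquad u_1=u(T),$$
$$L=\log\frac{u_1}{u_0}=\int_{t_0}^T\frac{dt}{\tilde h}.$$
The target score is equivalent to the latent denoiser $\mathsf m(y,v)=\mathbb E[z\mid z+\sqrt v\,G=y]$, because Tweedie's formula gives
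$$\nabla\log p_t(x)=\frac{\alpha A\,\mathsf m(A^\top x/\alpha,u)-x}{\tilde h}.\tag{1}$$

As in [YY26], a frozen model has the form $s_f(x,t)=(Vf(V^\top x,t)-x)/h$. We write $\mathcal B_{\rm str}$ for the least risk over measurable $f$. With $\zeta=V^\top X_t$, we reparametrize $f$ by an estimate $\hat w$ of $Bz$:
$$f=\Big(1-\frac h{\tilde h}\Big)\zeta+\frac{\alpha h}{\tilde h}\,\hat w .$$
The frozen coordinates carry the same information about $z$ as
$$Y=B^\dagger\zeta/\alpha=z+\sqrt u\,Q^{-1/2}G .$$
The noise in $Y$ is anisotropic, whereas $\mathsf m$ is built for isotropic noise.

**Lemma 1.** *We have $(T-t_0)\mathcal L(s_f)=\mathcal E_{\rm out}+\mathcal E_{\rm inf}+\mathcal E(\hat w)$, where*
$$\begin{aligned}
\mathcal E_{\rm out}&=\int_{t_0}^T\mathbb E\big\|(I-VV^\top)(\nabla\log p_t(X_t)+X_t/h)\big\|^2dt,\\
\mathcal E_{\rm inf}&=\int_{u_0}^{u_1}\mathbb E\big\|B\,\mathbb E[z\mid X_t]-B\,\mathbb E[z\mid Y]\big\|^2\frac{du}{u^2},\\
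\mathcal E(\hat w)&=\int_{u_0}^{u_1}\mathbb E\big\|\hat w-B\,\mathbb E[z\mid Y]\big\|^2\frac{du}{u^2}.
\end{aligned}$$
*Moreover, $(T-t_0)\mathcal B_{\rm str}=\mathcal E_{\rm out}+\mathcal E_{\rm inf}$ and $\mathcal E_{\rm inf}\le\sum_j\big(L\sin^2\theta_j+\log\sec^2\theta_j\big)$.*

The lower bound of [YY26, Theorem 2] is a bound on $\mathcal E_{\rm out}$. The stability term in their Proposition 3 comes from bounding $\mathcal E_{\rm inf}+\mathcal E$. We call $\mathcal E$ the *excess error*. It is also the integrated score error for the encoded distribution, which is what latent training minimizes.

## 3 Main Results

Section 3.1 gives the lower bound, Section 3.2 matches it with one call, and Section 3.3 treats larger budgets. All three use
$$\phi(x)=x+\frac1x-2,\qquad \Delta=\min_{\lambda>0}\sum_{j=1}^d\phi\Big(\frac{q_j}\lambda\Big)=2\big(\|B\|_F\|B^\dagger\|_F-d\big),\qquad\Gamma=\min\{\Delta,d\}.$$
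The minimizer is $\lambda_*=\|B\|_F/\|B^\dagger\|_F\in[q_{\min},1]$. Taking $\lambda=1$ shows that $\Delta\le\sum_j\sin^2\theta_j\tan^2\theta_j$.

### 3.1 Unavoidable Error under Score Reuse

An *$N$-call comparator* is a randomized procedure that knows $A,V,\sigma,t_0,T$ but not $\mu$. On input $(\zeta,t)$, it may draw $N$ independent target samples and make $N$ adaptive calls before it outputs $\hat w$. A call at any $(y,v)\in\mathbb R^d\times(0,\infty)$ returns
$$\mathsf m(y,v)+N^{-1}(1+\|y\|)\,G,\tag{2}$$
with a fresh $G$. Computation is unrestricted, and $\mathcal E$ is averaged over all the randomness. The perturbation in (2) models finite precision. Let $N_0=\max\{2,d,u_1,1/u_0\}$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $L\ge1$, that at least half of the principal angles are at most $\pi/4$, and that*
$$N_0\le N\le\exp\big(c\,\Gamma\cos^2\theta_{\max}\big).$$
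*Then for every $N$-call comparator there is a latent law $\mu$ with $\mathbb E[Bzz^\top B^\top]\preceq u_1I$ for which*
$$\mathcal E\ge c\,L\,\Gamma .$$
*The law $\mu$ can be taken to be a finite mixture of Gaussians with a common covariance. It then satisfies the tail and Lipschitz assumptions of [YY26].*

Suppose, for example, that $r\le d/2$ angles equal $\theta$ and the others vanish. Then
$$\Delta=2\sqrt{d^2+r(d-r)\sin^2\theta\tan^2\theta}-2d .$$
As long as $r\sin^2\theta\tan^2\theta\le d$, the theorem forces $\mathcal E\gtrsim Lr\sin^2\theta\tan^2\theta$ for budgets up to $\exp(cr\sin^4\theta)$.

In particular, take $r=\lfloor\sqrt d\rfloor$ and $\cos^2\theta=d^{-1/2}$. The information loss is only $\mathcal E_{\rm inf}\le\sqrt d\,(L+\log d)$. Yet $e^{c\sqrt d}$ calls leave an excess error of order $dL$, which is the order obtained without calling the score at all.

The bound persists for normalized targets. If $eu_0\le q_{\min}\le u_1$, apply the theorem to the subinterval $[u_0,q_{\min}]$. This gives a target with $\mathbb Ezz^\top\preceq I$ and $\mathcal E\ge c\,\Gamma\log(q_{\min}/u_0)$.

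### 3.2 Achievability with a Single Call

For $0<\lambda\le1$, define
$$\hat w_\lambda=B\Big[Y+2\lambda(\lambda I+Q)^{-1}\big(\mathsf m(Y,u/\lambda)-Y\big)\Big].$$
This estimate calls the score at an adjusted noise level and rescales the correction in each principal direction. When $d_1=d$, the comparator of [YY26] is $\hat w_{\rm comp}=B\,\mathsf m(Y,u)$.

**Theorem 3.** *For every $\mu$ and $0<\lambda\le1$,*
$$\mathcal E(\hat w_\lambda)\le\sum_j\Big(\frac\lambda{q_j}-1-\log\frac\lambda{q_j}\Big)+\frac L4\sum_j\phi\Big(\frac{q_j}\lambda\Big).\tag{3}$$
*In particular, $\mathcal E(\hat w_{\lambda_*})\le(1+L/4)\Delta$. In addition,*
$$\mathcal E(\hat w_{\rm comp})\le(2+L)\sum_j\sin^2\theta_j\tan^2\theta_j,\qquad \mathcal E(BY)\le dL .$$

Thus the excess error of the original comparator is of fourth order in small angles, for every target. When $d_1=d$, this bound can be inserted directly into [YY26, Theorem 5].

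**Corollary 4.** *The frozen model defined by $\hat w_1$ satisfies*
$$\mathcal E_{\rm out}\le(T-t_0)\mathcal B_{\rm str}\le(T-t_0)\mathcal L(s_f)\le\mathcal E_{\rm out}+(1+L)\sum_j\tan^2\theta_j .$$

In [YY26, Proposition 3], the corresponding coefficient of $\sum_j\tan^2\theta_j$ is $2\|B\|_{\rm op}^2\int_{t_0}^T L_g^2(t)\,\tilde h\,h^{-2}dt$. Corollary 4 replaces it by $1+\int_{t_0}^T\tilde h^{-1}dt$, with no tail or smoothness assumption.

**Corollary 5.** *Under the hypotheses of Theorem 2, and with $N\ge N_0^4$,*
$$\inf_{N\text{-call comparators}}\ \ \sup_{\mu:\ \mathbb E\|z\|^2\le d^2u_1}\mathcal E\ \asymp\ L\min\big\{d,\ \|B\|_F\|B^\dagger\|_F-d\big\}.$$
*The upper bound uses at most one call and no samples.*

### 3.3 Exponentially Many Calls

**Proposition 6.** *Suppose that all principal angles are at most $\pi/4$. Let $0<\varepsilon<1/2$ and $N\ge(N_0/\varepsilon)^Ce^{C\Delta}$, where $C$ is a sufficiently large absolute constant. Then some $N$-call comparator has $\mathcal E\le\varepsilon$ for every $\mu$ with $\mathbb E\|z\|^2\le d^2u_1$.*

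In this range $\Gamma=\Delta$. Hence, once $L\ge1$ and $\Delta\gg\log N_0$, one call is as good as $e^{c\Delta}$ calls up to a constant factor, while $e^{C\Delta}$ calls make the excess error negligible. The same quantity determines the size of the error and the cost of removing it.

## 4 Discussion

Our results concern the error inside the frozen coordinates. They leave $\mathcal E_{\rm out}$ unchanged, and that term can dominate the total risk when $t_0$ is small. We have not treated a rank-deficient overlap matrix or matched the absolute constants. The budget in Theorem 2 is shown to be sharp only for angles at most $\pi/4$.

The lower bound applies to methods that access the target through samples and score evaluations. Its targets have exponentially many components, and we do not bound their Lipschitz constants independently of the dimension. It remains open how the minimax error changes when such a bound is imposed.

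## References

[BDDD24] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[BH24] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

[BRS16] V. Bogachev, M. Röckner, S. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. J. Funct. Anal., 2016.

[CD18] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[CHZW23] M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. arXiv:2302.07194.

[Cov72] T. Cover. Broadcast channels. IEEE Trans. Inform. Theory, 1972.

[GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

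[GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory, 2005.

[MKLS94] N. Merhav, G. Kaplan, A. Lapidoth, S. Shamai. On information rates for mismatched decoders. IEEE Trans. Inform. Theory, 1994.

[RBL+22] R. Rombach, A. Blattmann, D. Lorenz, P. Esser, B. Ommer. High-resolution image synthesis with latent diffusion models. CVPR, 2022.

[Ver10] S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inform. Theory, 2010.

[XP26] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[YY26] Y. Yu, L. Yu. On the limits of latent reuse in diffusion models. arXiv:2605.13448.

## A Proof of Auxiliary Lemmas

**Proof of Lemma 1.** The component of $s_f$ orthogonal to $\operatorname{col}(V)$ does not depend on $f$, and it contributes $\mathcal E_{\rm out}$. By (1),
$$V^\top(s_f-\nabla\log p_t)=\frac{\alpha}{\tilde h}\big(\hat w-B\,\mathbb E[z\mid X_t]\big),\qquad\frac{\alpha^2}{\tilde h^2}\,dt=\frac{du}{u^2}.$$
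The component of $\zeta$ orthogonal to $\operatorname{col}(B)$ is independent of $(z,Y)$, so $\mathbb E[z\mid\zeta]=\mathbb E[z\mid Y]$. Orthogonality of conditional expectation now gives both identities.

For the inequality, we use the I-MMSE formula [GSV05]: if $\mathbb E\|w\|^2<\infty$, then
$$\frac{d}{ds}I(w;\sqrt s\,w+G)=\tfrac12\,\mathbb E\big\|w-\mathbb E[w\mid\sqrt s\,w+G]\big\|^2 .$$
Let $s=1/u$, and let $I_B(s)$ and $I_A(s)$ be these informations for $w=Bz$ and $w=z$. Let $e_j\le1/s$ be the mean squared error of $\mathbb E[z_j\mid X_t]$. Then
$$\mathcal E_{\rm inf}=\int_{1/u_1}^{1/u_0}\Big(2I_B'-\sum_jq_je_j\Big)ds=2\big[I_B-I_A\big]_{1/u_1}^{1/u_0}+\int_{1/u_1}^{1/u_0}\sum_j(1-q_j)e_j\,ds .$$
The last integral is at most $L\sum_j\sin^2\theta_j$. The observation $Y$ can be obtained from $z+\sqrt u\,G$ by adding independent noise, which gives $I_B\le I_A$. Adding noise cannot decrease differential entropy, which gives $2(I_A-I_B)\le\sum_j\log(1/q_j)$. ∎

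**Lemma 7.** *Let $\nu$ have a finite second moment, and let $\nu_{y,v}(dz)\propto e^{-\|z-y\|^2/2v}\nu(dz)$. Then*
$$\mathbb E_{\nu_{y,v}}\|z-y\|^k\le\mathbb E_\nu\|z-y\|^k,\qquad k=1,2.$$
*Consequently, if $\psi_v=\nu*\mathcal N(0,v\Sigma)$ with $\Sigma\succ0$, then $|\log\psi_v|$, $\|\nabla\log\psi_v\|^2$, $\|\nabla^2\log\psi_v\|$ and $|\partial_v\log\psi_v|$ are bounded at $y$ by a multiple of $1+\|y\|^2$, locally uniformly in $v>0$.*

**Proof.** An increasing and a decreasing function of $\|z-y\|$ have nonpositive covariance, which proves the first claim. For the second, a linear change of variables reduces to $\Sigma=I$. The listed derivatives are then expressed by the first two moments of $z-y$ under $\nu_{y,v}$. Finally, $\psi_v$ is bounded above, and Jensen's inequality bounds $\log\psi_v$ below. ∎

## B Proof of Main Results

### B.1 Proof of Section 3.1

**Proof of Theorem 2.** We take $\mu$ to be a random tree code. At each scale there is a band of noise levels in which the Bayes estimator identifies the next branch, while that branch has negligible weight in every call.

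The constant in the theorem is chosen last. The hypothesis on $N$ lets us assume that $d$ exceeds any given absolute constant and that $q_{\min}\ge1/d$. It also lets us assume that every quantity below of the form $e^{-c'q_{\min}\Gamma}$, $e^{-c'\Gamma}$ or $e^{-c'd}$ is at most $N^{-100}$.

Identify $\operatorname{col}(B)$ isometrically with $\mathbb R^d$ so that $Bz$ becomes $w=Q^{1/2}z$. The comparator observes $U=w+\sqrt u\,G$. The rest of $\zeta$ counts as internal randomness, and projecting $\hat w$ onto $\operatorname{col}(B)$ only decreases the error. In these coordinates, a call at $(y,v)$ reweights the prior by the kernel
$$\mathsf k'(w)=\exp\Big(-\sum_j\frac{(w_j-\sqrt{q_j}\,y_j)^2}{2q_jv}\Big).\tag{4}$$

**Step 1: The random target.** Call coordinate $j$ *steep* if $q_j<\epsilon_0$ and *regular* otherwise. The absolute constant $\epsilon_0<1/2$ is fixed in Step 4. At least $d/2$ coordinates are regular.

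Let $r_k=\frac{u_1}2\,400^{1-k}$ for $k\ge1$. Let $\nu_k$ be the product law whose regular coordinates are $\mathcal N(0,r_k)$ and whose steep coordinates are uniform on $\{0,\pm\sqrt{r_k}\}$. Let $J$ be the largest index with $r_J\ge u_0$. Then $L/7\le J\le N$, and the windows $[r_\ell,2r_\ell]$, $1\le\ell\le J$, are disjoint subsets of $[u_0,u_1]$.

Take an $M$-ary tree of depth $J$, with $M$ chosen in Step 2. Give each node of depth $k\ge1$ an independent label with law $\nu_k$. Given the tree, a sample $w$ from the prior is drawn as follows.

1. Choose a depth $K$, equal to $J$ with probability $1/2$ and to each of $0,\dots,J-1$ with probability $1/(2J)$.
2. Choose a uniform node of depth $K$, and let $\xi_1,\dots,\xi_K$ be the labels on its path.
3. Draw fresh independent $\xi_k\sim\nu_k$ for all $k>K$, and set $w=\sum_{k\ge1}\xi_k$.

After averaging over the tree, the $\xi_k$ are independent with laws $\nu_k$. Write $c_k=\xi_1+\dots+\xi_k$ and $\xi_{>k}=w-c_k$.

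The matrix $\mathbb E_\mu ww^\top$ is an average of $M$ i.i.d. matrices, one for each child of the root. Their mean is at most $0.51u_1I$, and their expected squared Frobenius norm is $O(d^2u_1^2)$. By Chebyshev's inequality, the event
$$\mathcal T=\{\mathbb E_\mu ww^\top\preceq\tfrac34u_1I\}$$
fails with probability $O(d^2/M)$.

From now on, $\mathbb P$ and $\mathbb E$ include the randomness of the tree and are conditioned on the true signal having $K=J$. This conditioning costs a factor of two at the end.

**Step 2: Information densities and masses.** For a positive kernel $\mathsf k$, let $\Lambda_k(\mathsf k)$ be the average of $\mathsf k(c_k+\xi'_{>k})$ over an independent copy $\xi'_{>k}$ of $\xi_{>k}$. Write $\Lambda_k$ for its value at the true likelihood $\mathsf k(w')=e^{-\|U-w'\|^2/2u}$, and put $i_k=\log(\Lambda_k/\Lambda_{k-1})$.

The variable $i_k$ is the information density between $\xi_k$ and $U-c_{k-1}$. It is a sum of $d$ independent terms, and its law depends on $u$ and $k$ only through $x=u/r_k$. Denote its mean by $I(x)$. Each coordinate contributes a nonincreasing function of $x$ to this mean, and a regular coordinate contributes $\frac12\log(1+\frac1{x+1/399})$. Hence there is an absolute $a>0$ such that
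$$I(1)-I(3/2)\ge4ad,\qquad I(3/2)-I(2)\ge4ad .$$
Set $M=\lceil e^{I(3/2)}\rceil\ge e^{4ad}$ and $R=\log M$.

A centered regular term of $i_k$ is half the difference of two $\chi^2_1$ variables. A steep term $\iota$ satisfies $\iota\le\log3$ and $\mathbb Ee^{-\iota}\le1$. All terms are therefore subexponential uniformly in $x$, and Bernstein's inequality gives
$$\mathbb P\big(|i_k-I(x)|>ad\big)\le2e^{-c'd}.\tag{5}$$

Let $\tau=\min\{a,c_0/6\}\,\Gamma$, where $c_0$ is the constant in (9) below. Fix $\ell\le J$ and $u\in[r_\ell,2r_\ell]$, and define the event
$$\mathcal A_u=\{R+\tau\le i_\ell\le R+2\tau\}\cap\{i_k\ge R\text{ for }k<\ell\}\cap\{i_k\le R\text{ for }\ell<k\le J\}.$$
We claim that
$$\int_1^2\mathbb P(\mathcal A_{xr_\ell})\,dx\gtrsim\tau/d.\tag{6}$$

Hold the increments and $G$ fixed, and vary $x\in[1,2]$. Lemma 7, applied to each coordinate, gives $\mathbb E\sup_x|\partial_xi_\ell|\le Cd$. By Markov's inequality and (5), the following hold together with probability at least $1/2$: the function $x\mapsto i_\ell$ is $Cd$-Lipschitz, it is at least $R+2\tau$ at $x=1$, and it is at most $R$ at $x=2$. Such a function lies in $[R+\tau,R+2\tau]$ on a set of length at least $\tau/(Cd)$. By (5), the other two conditions in $\mathcal A_u$ fail with probability at most $2Je^{-c'd}$ for each $u$. This proves (6).

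Next, let $Z_k(\mathsf k)$ be the integral of $\mathsf k$ against the part of the prior coming from nodes whose last common ancestor with the true leaf has depth $k$. Then
$$Z_k(\mathsf k)\ge\frac{M^{-k}\Lambda_k(\mathsf k)}{2J},\qquad\mathbb E\big[Z_k(\mathsf k)\mid\mathsf k,\xi_1,\xi_2,\dots\big]\le M^{-k}\Lambda_k(\mathsf k).\tag{7}$$
The first bound keeps only the ancestor itself. The second holds whenever the off-path labels of these nodes are independent of $\mathsf k$ and the true increments. Indeed, there are at most $M^{k'-k}$ such nodes at depth $k'$. Each has probability $M^{-k'}$ given that depth, and expected integral $\Lambda_k(\mathsf k)$.

Let $\mathcal S$ be the subtree rooted at the true ancestor of depth $\ell$, including its label $\xi_\ell$.

**Step 3: The Bayes estimator finds the branch.** Let $m$ be the posterior mean of $w$ given $U$ and the tree. Let $w^*$ be a draw from this posterior, together with its node and increments. On $\mathcal A_u$, we have $M^{-k}\Lambda_k\le e^{-\tau}M^{-\ell}\Lambda_\ell$ for all $k<\ell$. By (7),
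$$\mathbb P(\mathcal A_u,\ \text{the node of }w^*\text{ is not in }\mathcal S)\le2J^2e^{-\tau}.$$
If the node is in $\mathcal S$, then $w^*-c_\ell=\xi^*_{>\ell}$.

Before conditioning on $K=J$, the posterior draw and the true signal have the same joint law with $U$ and the tree. The steep coordinates of $\xi_{>\ell}$ are bounded by $\sqrt{r_\ell}/19$, and the regular ones have variance $r_\ell/399$. Therefore
$$\mathbb P\big(\|\xi^*_{>\ell}\|>0.1\sqrt{r_\ell d}\big)\le2e^{-c'd},$$
$$\mathbb E\|w^*-c_\ell\|^2\le2\,\mathbb E\|w^*-U\|^2+2\,\mathbb E\|U-c_\ell\|^2\le Cr_\ell d .$$
Jensen's inequality and Cauchy–Schwarz now give
$$\mathbb E\Big[\mathbf 1_{\mathcal A_u}\big(\|m-c_\ell\|-0.1\sqrt{r_\ell d}\big)_+\Big]\le C\sqrt{r_\ell d}\,\big(J^2e^{-\tau}+e^{-c'd}\big)^{1/2}.$$
By Markov's inequality,
$$\mathbb P\big(\mathcal A_u,\ \|m-c_\ell\|>0.2\sqrt{r_\ell d}\big)=O(N^{-3}).\tag{8}$$

**Step 4: Every call underweights the branch.** Let $\mu^\circ$ be the prior conditioned on choosing a node outside $\mathcal S$. The *pruned run* executes the comparator on the same input $U$, with samples and answers generated from $\mu^\circ$. Let $\mathcal H$ be generated by $U$, the position of the true leaf, the labels outside $\mathcal S$, and all the randomness of the pruned run. Given $\mathcal H$, the increments $(\xi_k)_{k\ge\ell}$ follow their posterior law given $U-c_{\ell-1}$.

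Fix one call of the pruned run. Its kernel (4) is $\mathcal H$-measurable. Write $\Lambda_k'=\Lambda_k(\mathsf k')$ and
$$\rho_k=\frac{\Lambda'_k/\Lambda'_{\ell-1}}{\Lambda_k/\Lambda_{\ell-1}},\qquad k\ge\ell .$$
With $\gamma=q_{\min}/2$, we claim that, for an absolute $c_0>0$,
$$\mathbb E\rho_\ell^\gamma\le2e^{-c_0\gamma\Gamma}.\tag{9}$$

We have $\rho_\ell=(d\pi'/d\pi)(\xi_\ell)$, where $\pi$ and $\pi'$ are the posteriors of $\xi_\ell$ under the true kernel and the kernel of the call. Both are product laws. Thus $\mathbb E[\rho_\ell^\gamma\mid\mathcal H]=\prod_jF_j$, where
$$F_j=\int(d\pi'_j/d\pi_j)^\gamma\,d\pi_j\le1 .$$
Put $\lambda=u/v$ and rescale so that $r_\ell=1$. In coordinate $j$, the true noise variance is $x\in[1,2]$, while the call uses $xq_j/\lambda$.

*Regular coordinates.* Here $\pi_j$ and $\pi'_j$ are Gaussian with variances $S(x)$ and $S(xq_j/\lambda)$, where $S(x)=\frac{x+1/399}{x+400/399}$. For $x\in[1,2]$ and real $b$, we have $|\log S(xe^b)-\log S(x)|\gtrsim\min\{1,|b|\}$. Two Gaussians with variance ratio $e^b$ have Hellinger affinity at most $\cosh(b/2)^{-1/2}$, whatever their means. By Jensen's inequality, $F_j$ is at most the affinity raised to the power $2\gamma$. Hence
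$$F_j\le\exp\big(-c'\gamma\min\{1,\log^2(q_j/\lambda)\}\big).\tag{10}$$

*Steep coordinates, when $\lambda\ge1/4$.* Let $b$ be the center of the kernel relative to $c_{\ell-1,j}$, and suppose by symmetry that $b\ge0$. Every residual $\eta\in[-1/19,1/19]$ satisfies $(b+1-\eta)^2-(b-\eta)^2\ge0.8$. Comparing the atoms $-1$ and $0$ gives $\pi'_j(-1)\le e^{-1/(20q_j)}$. With $p=\pi_j(-1)$, Hölder's inequality on the other two atoms yields
$$F_j\le(1-p)^{1-\gamma}+p^{1-\gamma}e^{-\gamma/(20q_j)}\le2^\gamma-p\big(1-e^{-\gamma/(20q_j)}\big)\le1+\gamma-\frac{\gamma\,p_j}{40q_j}=:\bar F_j ,$$
where $p_j$ is the smallest of the three masses of $\pi_j$.

The $p_j$ are independent, do not depend on the call, and satisfy $\mathbb Ep_j\ge p_0$ for an absolute $p_0>0$. Set $\epsilon_0=p_0/80$. Then $\mathbb E\bar F_j\le\exp(-\gamma p_0/(80q_j))$.

*Combining the coordinates.* If $\lambda\notin[1/4,2]$, apply (10) to the coordinates with $q_j\ge1/2$. There are at least $d/2$ of them, so $\prod_jF_j\le e^{-c'\gamma d}$. If $\lambda\in[1/4,2]$, then
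$$\prod_jF_j\le e^{-c'\gamma\Delta_{\rm reg}}\prod_{\text{steep}}\bar F_j,\qquad\Delta_{\rm reg}=\min_{1/4\le\lambda\le2}\ \sum_{\text{regular}}\phi(q_j/\lambda).$$
In this range of $\lambda$, steep coordinates have $\phi(q_j/\lambda)\le2/q_j$. Therefore $\Delta_{\rm reg}+\sum_{\text{steep}}2/q_j\ge\Delta$. Adding the bounds for the two cases and taking expectations proves (9).

**Step 5: Coupling the real and pruned runs.** For the fixed call, we apply Markov's inequality three times.

- By (9), $\rho_\ell\le e^{-3\tau}$ except with probability $2e^{-c_0\gamma\Gamma/2}$.
- We have $\mathbb E[\rho_k/\rho_\ell\mid\mathcal H,\xi_\ell]=1$. So $\rho_k\le N^5\rho_\ell$ for all $\ell\le k\le J$, except with probability $N^{-4}$.
- The off-path labels inside $\mathcal S$ are independent of $\mathcal H$ and the true increments. By (7), $\sum_{k\ge\ell}Z_k(\mathsf k')\le N^4\sum_{k\ge\ell}M^{-k}\Lambda'_k$, except with probability $N^{-4}$.

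When these bounds and $\mathcal A_u$ hold, every $\ell\le k\le J$ satisfies
$$\frac{M^{-k}\Lambda'_k}{M^{-(\ell-1)}\Lambda'_{\ell-1}}=\rho_k\exp\Big(\sum_{n=\ell}^k(i_n-R)\Big)\le N^5e^{-\tau}.$$
By the first bound in (7), the mass $\omega$ of $\mathcal S$ under the prior reweighted by $\mathsf k'$ is then at most $2J^2N^9e^{-\tau}\le2N^{11}e^{-\tau}$.

Let $m_1$ and $m_2$ be the means of $\|z\|$ under the prior conditioned on $\mathcal S$ and under $\mu^\circ$. By Lemma 7, the denoisers of $\mu$ and $\mu^\circ$ differ at $(y,v)$ by at most $\omega(2\|y\|+m_1+m_2)$. Also,
$$\mathbb E(m_1+m_2)\le3\sqrt{du_1/q_{\min}}\le3N^{3/2},$$
so $m_1+m_2\le N^5$ except with probability $O(N^{-3})$. The two laws of the answer (2) then have total variation distance at most $N^6\omega\le N^{-4}$.

The prior mass of $\mathcal S$ is at most $1/M$, so the two sets of samples can be coupled to agree except with probability $N/M$. Couple the answers maximally, one call at a time. A union bound over the $N$ calls of the pruned run gives
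$$\mathbb P(\mathcal A_u,\ \hat w\ne\hat w^\circ)=O(N^{-3}),\tag{11}$$
where $\hat w^\circ$ is the output of the pruned run.

**Step 6: Summing over scales.** The output $\hat w^\circ$ is $\mathcal H$-measurable. Given $\mathcal H$, the regular coordinates of $c_\ell$ are independent Gaussians with variance at least $r_\ell/2$. Hence
$$\mathbb P\big(\|\hat w^\circ-c_\ell\|^2\le r_\ell d/8\big)\le\mathbb P\big(\chi^2_{\lceil d/2\rceil}\le d/4\big)\le e^{-c'd}.$$
Together with (8) and (11), this gives
$$\mathbb P\big(\mathcal T,\ \|\hat w-m\|\ge0.15\sqrt{r_\ell d}\big)\ge\mathbb P(\mathcal A_u)-O(N^{-3}).$$
Integrate against $du/u^2$ over $[r_\ell,2r_\ell]$ and use (6). Each window contributes at least $c'\tau$ to the expectation of $\mathcal E\,\mathbf 1_{\mathcal T}$ over trees. Since there are $J\ge L/7$ windows, some tree in $\mathcal T$ has $\mathcal E\gtrsim L\Gamma$.

**Step 7: A smooth target.** Fix this tree. Approximate its law in the quadratic Wasserstein distance by finite Gaussian mixtures $\mu_n$, each having a common isotropic covariance. Such a mixture has a positive smooth density with Gaussian tails. Its posterior covariances are uniformly bounded, so it satisfies Assumptions 2 and 3 of [YY26].

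The denoisers and the posterior means given $U$ converge pointwise. The laws of $U$ and of the samples converge in total variation. Coupling the answers (2) successively shows that the law of $(U,\hat w)$ also converges in total variation. Truncating the loss and applying Fatou's lemma gives $\liminf_n\mathcal E_{\mu_n}\ge\mathcal E_\mu$. Second moments converge as well, so $\mu_n$ has all the required properties for large $n$. ∎

### B.2 Proof of Section 3.2

**Proof of Theorem 3.**

**Step 1: An entropy identity.** Let $\psi_u=\mu*\mathcal N(0,uQ^{-1})$ be the density of $Y$, and let $\tilde\psi_u=\mu*\mathcal N(0,(u/\lambda)I)$. Put $a=\nabla\log\psi_u$, $b=\nabla\log\tilde\psi_u$ and $\mathcal K(u)=\mathrm{KL}(\psi_u\|\tilde\psi_u)$. All functions inside expectations are evaluated at $Y$. Data processing gives
$$0\le2\mathcal K(u)\le\sum_j\Big(\frac\lambda{q_j}-1-\log\frac\lambda{q_j}\Big)=:\Phi_\lambda\le\sum_j\phi(q_j/\lambda).\tag{12}$$
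Since $a_j=-\sqrt{q_j/u}\,\mathbb E[G_j\mid Y]$, we also have
$$\mathbb Ea_j^2\le q_j/u.\tag{13}$$

Lemma 7 allows us to differentiate $\mathbb E\log\tilde\psi_u(z+\sqrt u\,Q^{-1/2}G)$ under the expectation. The heat equation and Gaussian integration by parts give
$$2\frac d{du}\mathbb E\log\tilde\psi_u(Y)=\sum_j\mathbb E\Big[\frac{\partial_jb_j+b_j^2}\lambda+\frac{\partial_jb_j}{q_j}\Big],\qquad\mathbb E\,\partial_jb_j=-\mathbb Ea_jb_j .$$
In the same way, $2\frac d{du}\mathbb E\log\psi_u(Y)=-\sum_j\mathbb Ea_j^2/q_j$. Hence $-2\mathcal K'=\sum_j\mathbb EH_j$, where $H_j=(a_j-b_j)(a_j/q_j-b_j/\lambda)$. By (12),
$$\int_{u_0}^{u_1}\sum_j\mathbb EH_j\,du\le\Phi_\lambda.\tag{14}$$

**Step 2: Completing the square.** Tweedie's formula reads $\mathbb E[z\mid Y]=Y+uQ^{-1}a$. An estimate of the form $\hat w=B(Y+uQ^{-1}\hat a)$ therefore has
$$\mathcal E(\hat w)=\int_{u_0}^{u_1}\sum_j\frac{\mathbb E(\hat a_j-a_j)^2}{q_j}\,du .$$
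For $\hat w_\lambda$ we have $\hat a_j=2q_jb_j/(\lambda+q_j)$. Expanding the square verifies that
$$H_j=\frac{(\lambda+q_j)^2}{4\lambda q_j}\cdot\frac{(\hat a_j-a_j)^2}{q_j}-\frac{\phi(q_j/\lambda)}4\cdot\frac{a_j^2}{q_j}.$$
The first prefactor is at least one, so (13) and (14) give (3). The bound at $\lambda_*$ follows from (12).

For $\hat w_{\rm comp}$, take $\lambda=1$, so that $\hat a_j=q_jb_j$. With $\delta_j=b_j-a_j/q_j$,
$$H_j=\delta_j\big(\delta_j+a_j\tan^2\theta_j\big)\ge\tfrac12\delta_j^2-\tfrac12a_j^2\tan^4\theta_j .$$
Thus $(\hat a_j-a_j)^2/q_j=q_j\delta_j^2\le2H_j+a_j^2\tan^4\theta_j$. Since $q_j\tan^4\theta_j=\phi(q_j)=\sin^2\theta_j\tan^2\theta_j$, the claim follows from (12)–(14).

Finally, $BY$ corresponds to $\hat a=0$, and (13) gives $\mathcal E(BY)\le dL$. ∎

**Proof of Corollary 4.** Add (3) at $\lambda=1$ to the bound on $\mathcal E_{\rm inf}$ in Lemma 1. The logarithms cancel, leaving
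$$\sum_j\Big[\tan^2\theta_j+L\big(\sin^2\theta_j+\tfrac14\sin^2\theta_j\tan^2\theta_j\big)\Big]\le(1+L)\sum_j\tan^2\theta_j .\qquad∎$$

**Proof of Corollary 5.** The hypotheses imply $q_{\min}\ge1/d$ and $L\Gamma\ge1$. The target in Theorem 2 therefore satisfies $\mathbb E\|z\|^2\le d^2u_1$, which proves the lower bound.

For the upper bound, use $BY$ if $\Delta>d$ and $\hat w_{\lambda_*}$ otherwise. We have $\mathbb E\|Y\|^2\le2d^2u_1$, and the matrix multiplying the answer has norm at most two. The perturbation in (2) thus adds at most $4d(2+4d^2u_1)/(N^2u_0)=O(1)$ to the bound of Theorem 3. ∎

### B.3 Proof of Section 3.3

**Proof of Proposition 6.** We use importance sampling, with the truncation argument of [CD18]. Fix $u$ and $0<\delta\le1/16$, and let $\lambda=\lambda_*\in[1/2,1]$.

**Step 1: The proposal and its weights.** Write $Y=z'-F$, where $z'=z+\sqrt{u/2}\,G$. The vector $F$ is an independent centered Gaussian with coordinate variances $v_j=u(1/q_j-1/2)$. Two applications of Tweedie's formula give
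$$\mathbb E[z\mid Y]=Y+(I-Q/2)^{-1}\bar F,\qquad\bar F=\mathbb E[F\mid Y].$$
It therefore suffices to estimate $\bar F$.

Let $\pi$ be the law of $z'$ given $Y$. Let $\pi'$ be the posterior computed as if all noise variances were $\bar v=u(1/\lambda-1/2)$. Then
$$\varrho:=\frac{d\pi}{d\pi'}=\omega(F)\,\frac{\tilde\psi_u(Y)}{\psi_u(Y)},$$
where $\omega$ is the known ratio of the two noise densities.

The ratios $\kappa_j=v_j/\bar v$ lie in $[1/3,3]$ and satisfy $\sum_j(\kappa_j-1)^2\lesssim\Delta$. Under the true law,
$$\mathbb E\,\omega^{1/8}=\prod_j\kappa_j^{-1/16}\Big(1-\frac{\kappa_j-1}8\Big)^{-1/2}\le e^{C\Delta},\qquad\mathbb E\frac{\tilde\psi_u(Y)}{\psi_u(Y)}=1 .$$
By Markov's inequality, $\mathbb P(\varrho>W)\le2\delta$ for $W=e^{8C\Delta}\delta^{-9}$.

**Step 2: Estimation from exact proposals.** Take $n=\lceil W/\delta\rceil$ independent draws $z'_i$ from $\pi'$, and let $F_i=z'_i-Y$. For $g=1$ or $g=F$, split $\varrho g$ according to whether $\varrho\le W$. Bound the variance of the first part and the mean norm of the second. After averaging over $Y$, this gives
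$$\mathbb E\Big\|\frac1n\sum_i\varrho_ig_i-\mathbb E[g\mid Y]\Big\|\le\big(\sqrt{W/n}+2\sqrt{2\delta}\big)\big(\mathbb E\|g\|^2\big)^{1/2}.$$
Consequently, except with probability $C\delta^{1/4}$, the ratio $\sum_i\omega(F_i)F_i/\sum_i\omega(F_i)$ is within $2\delta^{1/4}(\sqrt{ud}+\|\bar F\|)$ of $\bar F$.

Project this ratio onto the centered ball of radius $\delta^{-1/16}\sqrt{ud}$. Since $\mathbb E\|\bar F\|^4\lesssim(ud)^2$, the mean squared error becomes $O(\delta^{1/8}ud)$. The same bound holds if the joint law of the draws is changed by $O(\delta^{1/4})$ in total variation, on average over $Y$.

**Step 3: Generating the proposals.** Let $s_0=\lambda/u$ and $s_1=2/u$. Given $Y$, draw $\tilde z\sim\mu_{Y,1/s_0}$ in the notation of Lemma 7. With an independent Brownian motion $\mathsf W$, set
$$\Theta_s=s_0Y+(s-s_0)\tilde z+\mathsf W_{s-s_0}.$$
Then $\Theta_{s_1}/s_1$ has law $\pi'$. In its own filtration, $\Theta$ is a diffusion with unit noise and drift $\mathsf m(\Theta_s/s,1/s)$. This drift is the martingale of conditional means of $\tilde z$.

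Simulate the diffusion with $n'$ equal Euler steps, using (2) for the drift. By Girsanov's theorem, the relative entropy of the exact path law with respect to the simulated one is at most half the expected integrated squared drift error along the exact path; compare [BDDD24]. Martingale increments are orthogonal, so this is at most
$$\frac{s_1}{2n'}\operatorname{Tr}\operatorname{Cov}(\tilde z\mid Y)+\frac{s_1d}{2N^2}\sup_s\mathbb E\big[(1+\|\Theta_s/s\|)^2\mid Y\big].$$
By Lemma 7 and the moment assumption, the average over $Y$ is at most $N_0^C(1/n'+1/N^2)$.

Take $n'=\lceil N_0^Cn/\delta\rceil$. If $N\ge nn'$, Pinsker's inequality shows that the $n$ simulated draws are within $O(\sqrt\delta)$ of exact draws in total variation. Step 2 then gives $\mathcal E\le C\delta^{1/8}dL$. Since $dL\le2N_0^2$, the choice $\delta=(c\varepsilon/N_0^2)^8$ makes this at most $\varepsilon$. The number of calls is $nn'\le(N_0/\varepsilon)^Ce^{C\Delta}$, as required. ∎
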